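\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\med}{\widehat\lambda_n^{\mathrm{med}}}
\renewcommand{\P}{\mathrm P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Minimax robust intensity estimation for stationary determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
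\maketitle

\begin{abstract}
We estimate the intensity of a stationary determinantal point process when an adversary may rewrite the pattern in $m$ of the $k$ cells of the observation domain. We find the local minimax error, with its exact constant, from $m=0$ up to the breakdown point and for every kernel which is not a projection. No rate of decay of the kernel is assumed. When $m/\sqrt k\to\infty$, the median-based estimator is asymptotically minimax among all functions of the pattern. When $m=O(\sqrt k)$, this role is played by a Huber estimator. For Bessel-type projection kernels, the median misses the optimal rate. The main tool is a new coupling theorem: two determinantal processes can be made to coincide on every cell, in a single coupling, with asymptotically the probability that is optimal for one cell alone.
\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs), which go back to \citet{macchi}, have become standard models for regular spatial point patterns since the work of \citet{lmr}. Their analysis starts with the intensity $\lambda$. The number of points per unit volume is the usual estimator of $\lambda$, but one area with missing or spurious points is enough to ruin it.

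Robust alternatives were proposed by \citet{ag} for Poisson processes and by \citet{coeurjolly}, who divides the domain into cells and takes the median of the jittered cell counts. \citet{bc} proved that this median-based estimator is asymptotically normal for a class of DPPs with compactly supported kernel. Their theorem is about clean data, and the effect of outliers is assessed by simulation. It is natural to ask how accurately $\lambda$ can be estimated from a contaminated DPP, and whether the median is the right way to do it.

For independent observations the answer is classical. The median has minimax bias \citep{huber64}, and clipped means are minimax when contamination and sampling error have the same order \citep{huber68,rieder}. See \citet{dm} for recent optimality results on medians of means. Under dependence, there are optimality results within classes of estimators \citep{kunsch} and upper bounds under mixing assumptions \citep{lt}. We know of no exact minimax result for a contaminated point process with interaction.

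The difficulty lies in the lower bound. An estimator sees all the points and not only the counts. Adjacent cells interact along their whole boundary, and distant cells interact through the tail of the kernel, so a rewritten cell might be exposed by the others. To rule this out, one must turn a DPP exactly into another one while leaving most cells untouched. Monotone couplings \citep{ls,goldman,lyons} spread the extra points over far too many cells. A representation by independent thinning captures only part of the variance of the counts, and none exists when the spectral density reaches one.

Our contribution is twofold. First, we construct such couplings and show that they are asymptotically optimal (Proposition~\ref{prop:coupling} and Theorem~\ref{thm:coupling}). Second, we compute the minimax error for every order of magnitude of the contamination (Theorem~\ref{thm:main}). The constants are those of Huber's Gaussian problem. Thus dependence of any range offers no further protection against outliers, unless the kernel is a projection.

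Section~\ref{sec:dpp} gives the background and the coupling results. Section~\ref{sec:est} deals with estimation, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the Appendix.

\section{Stationary determinantal point processes}\label{sec:dpp}

\subsection{Background and assumptions}

By a kernel we mean a real, symmetric and continuous $C\in L^2(\R^d)$ whose spectral density $\varphi=\F(C)$ takes values in $[0,1]$. Here $\F(C)(\xi)=\int C(x)e^{-2\ii\pi x\cdot\xi}\dd x$. The process $\bX\sim DPP(C)$ has product densities $\det[C(x_i-x_j)]$. We put
\[
\lambda=C(0)=\int\varphi,\qquad \sigma^2=\lambda-\int C^2=\int\varphi(1-\varphi).
\]

\noindent\textbf{Assumption $\mathcal A_C$}: $\sigma>0$, that is, $\varphi$ is not an indicator function.\medskip

This is weaker than the condition $\varphi<1$ of \citet{bc}.\medskip

\noindent\textbf{Assumption $\mathcal A_{W_n}$}: $W_n$ is the union of $k_n$ disjoint cells $B_1,\dots,B_{k_n}$, which are translates of a bounded convex Borel set with volume $c_n$. Both $k_n$ and the inball radius of the cells tend to infinity.\medskip

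We often write $k,c,W$ for $k_n,c_n,W_n$. By dominated convergence, if $f_n$ converges in $L^2(\R^d)$, then
\begin{equation}\label{eq:hove}
\int_{B_i}\int_{\R^d\setminus B_i}|f_n(x-y)|^2\dd y\dd x=o(c).
\end{equation}

We also need non-stationary DPPs. Each trace class operator $0\le K\le I$ on $L^2(W)$ defines one, and restricting the process to a subset amounts to compressing $K$. Let $N(A)$ be the number of points in $A$ and $N(f)=\sum_{x\in\bX}f(x)$. We use the following facts \citep{hkpv,lyons}.

\begin{itemize}
\item[(F1)] $N(A)$ is distributed as a sum of independent Bernoulli variables.
\item[(F2)] $\E e^{\ii N(f)}=\det(I+(e^{\ii f}-1)K)$ for bounded real $f$.
\item[(F3)] Increasing functions of the restrictions of $\bX$ to disjoint sets $A,A'$ have nonpositive covariance. Consequently \citep[Theorem~2.5]{pdl}, if two real functions of these restrictions change by at most $u$ and $u'$ when a point is added, their covariance is at most $uu'|\Cov(N(A),N(A'))|$ in absolute value.
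\end{itemize}

Throughout, $Z$ is a standard normal variable with cdf $\Phi$, and $\|h\|^2=\E h(Z)^2$.

\subsection{On the numbers of points in the cells}

Consider DPPs whose spectral densities $\varphi_n$ converge to $\varphi$ in $L^1$. Let $\lambda_n$ be their intensities, and set
\begin{equation}\label{eq:Zi}
Z_i=\frac{N(B_i)-\lambda_nc}{\sigma\sqrt c},\qquad
S(h)=\frac1{\sqrt k}\sum_{i=1}^k\big(h(Z_i)-\E h(Z_i)\big).
\end{equation}

\begin{lemma}\label{lem:counts}
Assume $\mathcal A_C$ and $\mathcal A_{W_n}$.\\
(a) $\Var Z_i\to1$, and the Kolmogorov and Wasserstein distances from $Z_i$ to $\mathcal N(0,\Var Z_i)$ are $O(c^{-1/2})$.\\
(b) For every $x$, the variance of $\#\{i:Z_i>x\}$ is at most $k/4$.\\
(c) If $h$ is Lipschitz and $x_n\to0$, then $S(h(\cdot-x_n))$ converges to $\mathcal N(0,\Var h(Z))$ in distribution, with convergence of variances.
\end{lemma}

\begin{proof}
Let $\tau_n$ be the integral in~\eqref{eq:hove} for the $n$th kernel. Then $\Var N(B_i)=c\int\varphi_n(1-\varphi_n)+\tau_n$ and $\sum_{j\ne i}|\Cov(N(B_i),N(B_j))|\le\tau_n=o(c)$. Part (a) follows from (F1) and the Berry--Esseen bounds \citep[Chapter~3]{cgs}, and (b) from (F3). For (c) we argue as in \citet{newman}. Apply (F3) one cell at a time. The variance and the characteristic function of the sum then differ by $O(\tau_n/c)$ from their values for independent $Z_i$. Lyapunov's theorem applies since $\E Z_i^4$ is bounded.
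\end{proof}

\subsection{Coupling properties}

Let $K^0,K^1$ be the convolution operators of two kernels $C^0,C^1$. For a function $\theta:\R^d\to\R$, acting by multiplication, define
\begin{equation}\label{eq:glue}
K_\theta=\cos\theta\,K^0\cos\theta+\sin\theta\,K^1\sin\theta.
\end{equation}
This is a familiar way of blending covariances, and it is the beam splitter of quantum optics. We have $0\le K_\theta\le I$, and $K_\theta$ is stationary when $\theta$ is constant. Moreover $K_\theta(x,y)$ depends on $\theta$ only through $\theta(x)$ and $\theta(y)$. Hence \emph{changing $\theta$ on a cell does not change the law of the process outside that cell}. We pass from one DPP to another by changing $\theta$ one cell at a time. A first consequence holds for all kernels and all cells.

\begin{proposition}\label{prop:coupling}
Let $C^0,C^1$ have spectral densities $\varphi^0,\varphi^1$, with average $\bar\varphi$. For any disjoint bounded Borel sets $B_1,\dots,B_k$, there is a coupling of $\bX^0\sim DPP(C^0)$ and $\bX^1\sim DPP(C^1)$ such that, for all $i$ and with $0/0=0$,
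\[
\P(\bX^0\cap B_i\ne\bX^1\cap B_i)\le\Big(|B_i|\int\frac{(\varphi^1-\varphi^0)^2}{\bar\varphi(1-\bar\varphi)}\Big)^{1/2}.
\]
\end{proposition}

Monotone couplings give the bound $|B_i|\int|\varphi^1-\varphi^0|$, as in \citet{ls}. The square root allows perturbations of order $c^{-1/2}$ rather than $c^{-1}$. To obtain exact constants we use the kernels
\begin{equation}\label{eq:family}
C_t=C+t(C-C*C),\qquad\varphi_t=\varphi+t\varphi(1-\varphi),\qquad|t|\le1,
\end{equation}
with intensities $\lambda+t\sigma^2$. Let $D(\bx,\by)$ be the number of cells on which two patterns $\bx$ and $\by$ differ.

\begin{theorem}\label{thm:coupling}
Assume $\mathcal A_C$ and $\mathcal A_{W_n}$. Let $\mu_n>0$ be bounded, $t_n=\mu_n/(\sigma\sqrt{c_n})$ and $p_n=2\Phi(\mu_n/2)-1$.\\
(a) There is a coupling of $\bX\sim DPP(C)$ and $\bX'\sim DPP(C_{t_n})$ such that
\[
\max_i\P(\bX\cap B_i\ne\bX'\cap B_i)\le(1+o(1))\,p_n.
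\]
(b) Assume also that $\mu_n^2\min(c_n,k_n)\to\infty$. Then $D(\bX,\bX')\ge(1-o_\P(1))k_np_n$ under any coupling, and $D(\bX,\bX')/(k_np_n)\to1$ in probability under the coupling of (a).
\end{theorem}

The number $p_n$ is the total variation distance between the normal approximations of the two counts in one cell. Matching the entire patterns, in all the cells at once, therefore costs asymptotically no more per cell than matching two numbers.

\section{Minimax estimators of $\lambda$}\label{sec:est}

\subsection{Contamination and risk}

We observe a finite pattern $\by$ in $W_n$, of which we only know that $D(\bX,\by)\le m_n$. The altered cells and their contents are arbitrary, and may be chosen after seeing $\bX$. An estimator is any measurable function $T$ of $\by$.

Fix a kernel $C$ and $u_n>0$. Let $\mathcal C_n$ be the set of kernels $C'$ with $\int|\F(C')-\varphi|\le u_n$. Fix $\alpha\in(0,1/2)$ and $z=\Phi^{-1}(1-\alpha)$. Following \citet{huber68}, the \emph{radius} of $T$ is the infimum of those $r$ for which
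\[
\P_{C'}\Big(\sup_{D(\bX,\by)\le m_n}T(\by)>C'(0)+r\Big)\le\alpha,\qquad
\P_{C'}\Big(\inf_{D(\bX,\by)\le m_n}T(\by)<C'(0)-r\Big)\le\alpha
\]
for all $C'\in\mathcal C_n$. These events are analytic, hence universally measurable. The minimax error $R_n$ is the infimum of the radius over all estimators.\medskip

\noindent\textbf{Assumption $\mathcal A_m$}: $m_n/k_n\to\varepsilon\in[0,1/2)$, $m_n/\sqrt{k_n}\to a\in[0,\infty]$ and $k_n=o\big((m_n+\sqrt{k_n})\sqrt{c_n}\big)$.\medskip

The last condition makes the discreteness and the skewness of the counts negligible. It is automatic if $\varepsilon>0$, and it reads $k_n=o(c_n)$ if $a<\infty$.

\subsection{Huber and median-based estimators}

The estimator $\med$ of \citet{coeurjolly} is the sample median of the variables $(\#(\by\cap B_i)+U_i)/c$. Our results hold for any values of the jitters $U_i\in[0,1]$. For $b>0$, let $\psi_b(x)=\max(-b,\min(x,b))$. The Huber estimator $\widehat\lambda_n^{\,b}$ is the midpoint of the set of solutions $\ell$ of
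\[
\sum_{i=1}^k\psi_b\Big(\frac{\#(\by\cap B_i)-\ell c}{\sigma\sqrt c}\Big)=0.
\]
For $0<a<\infty$, let $b(a)$ be the solution of
\begin{equation}\label{eq:b}
z\,\E(|Z|-b)_+=2a\,\|\psi_b\|.
\end{equation}
It exists and is unique, since the left side decreases to zero and the right side increases from zero. We set $b(0)=\infty$ and $\psi_\infty(x)=x$.

\begin{theorem}\label{thm:main}
Assume $\mathcal A_C$, $\mathcal A_{W_n}$ and $\mathcal A_m$, and let $u_n\to0$ with $u_n\sqrt{c_n}\to\infty$.\\
(a) If $a=\infty$, then
\[
R_n\sim\frac{\sigma}{\sqrt{c_n}}\;\Phi^{-1}\Big(\frac12+\frac{m_n}{k_n}\Big),
\]
and the radius of $\med$ is equivalent to $R_n$.\\
(b) If $a<\infty$, then
\[
R_n\sim\frac{\sigma}{\sqrt{|W_n|}}\;\frac{z}{\|\psi_{b(a)}\|}.
\]
For $a>0$, the radius of $\widehat\lambda_n^{\,b(a)}$ is equivalent to $R_n$. For $a=0$, the constant is approached by $\widehat\lambda_n^{\,b}$ as $b\to\infty$.
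\end{theorem}

The two formulas join continuously, because $z/\|\psi_{b(a)}\|\sim a\sqrt{2\pi}$ as $a\to\infty$. For $m_n=o(\sqrt{k_n})$ the error is $\sigma z/\sqrt{|W_n|}$, which is that of the standard estimator on clean data. In case (a), the median is optimal without any knowledge of $m_n$ or of the kernel. For instance, with $10\%$ of altered cells it guarantees an error of about $0.253\,\sigma/\sqrt{c_n}$, and no use of the locations of the points can lower this constant.

\subsection{Projection kernels}

Assumption $\mathcal A_C$ cannot be dropped from the optimality of the median. Let the cells be cubes $x_i+[0,c^{1/d})^d$. Let $w\ge0$ be Lipschitz on $\R^d$, supported in the unit cube, with integral one. The \emph{tapered median} is the sample median of the variables $c^{-1}\sum_{x\in\by}w((x-x_i)/c^{1/d})$.

\begin{proposition}\label{prop:proj}
Let $\varphi$ be the indicator of a symmetric convex body. Assume $\mathcal A_{W_n}$ with cubic cells, $m_n/k_n\to\varepsilon\in(0,1/2)$ and $u_n=c_n^{-1/d}$. Then $R_n$ and the radius of the tapered median both have exact order $c_n^{-(d+1)/(2d)}$. The radius of $\med$ is larger by a factor of order at least $\sqrt{\log c_n}$.
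\end{proposition}

\section{Conclusion}\label{sec:conc}

For every stationary DPP which is not a projection, robust estimation of the intensity under contamination of cells is asymptotically exactly as hard as for independent Gaussian counts with variance $\sigma^2c_n$. The choice of estimator is governed by $m_n/\sqrt{k_n}$. Light clipping is optimal when this ratio is small, and the median is optimal when it is large.

Two questions are left open. The exact constants concern contamination aligned with the cells. For cubic cells, contaminated cubes of the same size in arbitrary position meet at most $2^d$ cells each, so our results give only the order of the error, provided $2^d\varepsilon<1/2$. Also, the lower bound of Proposition~\ref{prop:proj} uses kernels which are close to a projection without being one. For $d\ge2$, we do not know whether it holds among projection kernels alone.

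\section*{Appendix}

We write $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, $\sd$ for the standard deviation, and $\1_i$ for multiplication by the indicator of $B_i$. A scalar or matrix function $M$ of the frequency is identified with its Fourier multiplier, so that $\|\1_iM\|_\HS^2=c\int\|M(\xi)\|^2_\HS\dd\xi$.

Let $\mathcal I=\Phi'\circ\Phi^{-1}$. If $0\le F\le1$ and $Y$ is centred and within Wasserstein distance $\eta$ of $\mathcal N(0,\tau^2)$, the Neyman--Pearson lemma gives
\begin{equation}\label{eq:NP}
|\Cov(F,Y)|\le\tau\,\mathcal I(\E F)+\eta.
\end{equation}

\subsection*{An information inequality}

The next lemma is the DPP form of the fact that quantum Fisher information dominates classical Fisher information \citep{brc}.

\begin{lemma}\label{lem:info}
Let $F$ be a real measurable function of the pattern in $W$, bounded by a polynomial in $N(W)$. Then $K\mapsto\E_KF$ extends to an entire function on the trace class. On bounded sets, its derivatives are bounded uniformly over $|F|\le1$. Suppose that
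\[
M=A_1^*LA_2+A_2^*L^*A_1,\qquad A_1^*A_1=K,\qquad A_2^*A_2=I-K,
\]
with $L$ Hilbert--Schmidt. Then the derivative at $K$ in the direction $M$ satisfies
\[
|\partial_M\E_KF|\le2\|L\|_\HS\,\sd_K(F).
\]
\end{lemma}

\begin{proof}
Let $F_l(x_1,\dots,x_l)=\sum_{J\subset\{1,\dots,l\}}(-1)^{l-|J|}F(\{x_j:j\in J\})$, acting by multiplication on antisymmetric functions. By inclusion--exclusion, $\E_KF=\sum_{l\ge0}\tr(F_l\wedge^lK)$. The trace norm of $\wedge^lK$ is at most $\|K\|_1^l/l!$, which proves the first two claims.

By polar decomposition we may take $A_1=K^{1/2}$ and $A_2=(I-K)^{1/2}$. Let $(e_j)$ be an orthonormal eigenbasis of $K$, with eigenvalues $\beta_j$. Compressing $K$ and $L$ to the span of $e_1,\dots,e_r$ approximates $K$ and $M$ in trace norm. So we may assume that both live on this span.

Add $r$ atoms to $W$, with indicators $e_j'$, and define the orthonormal vectors
\[
a_j=\sqrt{\beta_j}\,e_j+\sqrt{1-\beta_j}\,e_j',\qquad b_j=\sqrt{1-\beta_j}\,e_j-\sqrt{\beta_j}\,e_j'.
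\]
Let $G$ be skew-adjoint with $Ga_j=\sum_l\langle e_l,L^*e_j\rangle b_l$, and put $\Psi_u=e^{uG}a_1\wedge\dots\wedge e^{uG}a_r$. Then $|\Psi_u|^2$ is the density of a projection DPP whose restriction to $W$ has operator $K+uM+O(u^2)$. The derivative $\dot\Psi_0$ is a sum of orthogonal terms, obtained by replacing one $a_j$ by one $b_l$, so its norm is $\|L\|_\HS$. Finally $\partial_M\E_KF=2\,\mathrm{Re}\langle\dot\Psi_0,(F-\E_KF)\Psi_0\rangle$, and we apply the Cauchy--Schwarz inequality.
\end{proof}

We record two consequences. First, let $K$ be the compression to $W$ of the multiplier $\varphi$, and let $v=\varphi(1-\varphi)$. Let $M$ be the compression of $(\1_B\eta+\eta\1_B)/2$, where $B\subset W$ and $\eta$ is a real, bounded and integrable multiplier. Then
\begin{equation}\label{eq:local}
|\partial_M\E_KF|\le\Big(|B|\int\eta^2/v\Big)^{1/2}\sd_K(F).
\end{equation}
Indeed, assume the integral finite and let primes denote evaluation at $\xi'$. Before compression, $M$ has the Fourier kernel $\widehat M(\xi,\xi')=\F(\1_B)(\xi-\xi')(\eta+\eta')/2$. Put $q=\varphi(1-\varphi')+\varphi'(1-\varphi)$, so that $q\ge v+v'$. Lemma~\ref{lem:info} applies with $A_1=\sqrt\varphi\,\1_W$, $A_2=\sqrt{1-\varphi}\,\1_W$ and $\widehat L=\widehat M\sqrt{\varphi(1-\varphi')}/q$. By symmetry,
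\[
4\|L\|_\HS^2=2\iint\frac{|\widehat M|^2}q\le\frac12\iint|\F(\1_B)(\xi-\xi')|^2\Big(\frac{\eta^2}v+\frac{\eta'^2}{v'}\Big)=|B|\int\frac{\eta^2}v.
\]

Second, suppose that along a path of laws $|\frac{\mathrm d}{\mathrm ds}\E_sF|\le(1+o(1))\sd_s(F)$ for all $F$ as above. Suppose also that one such function $Y$ satisfies $\frac{\mathrm d}{\mathrm ds}\E_sY=1$ and $\Var_sY\to1$. By the Riesz theorem, the derivative is the covariance with a centred variable of variance at most $1+o(1)$. This variable has covariance one with $Y$, so it is within $o(1)$ of $Y-\E_sY$ in $L^2$. Hence, uniformly over $0\le F\le1$,
\begin{equation}\label{eq:score}
\tfrac{\mathrm d}{\mathrm ds}\E_sF=\Cov_s(F,Y)+o(1).
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:coupling}}

It suffices to couple the restrictions to $W=\bigcup_iB_i$. Suppose that two laws have the same marginal on $W\setminus B_i$. Couple maximally their conditional laws on $B_i$. This turns the first law into the second by altering only $B_i$, with a probability equal to their total variation distance. By~\eqref{eq:glue}, this applies whenever $\theta$ is changed on $B_i$ alone.

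Raise $\theta$ from $0$ to $\pi/2$ by sweeps. Each sweep adds $\delta$ to $\theta$ on $B_1$, then on $B_2$, and so on. At a constant $\theta$, the spectral density is $\varphi^\theta=\varphi^0\cos^2\theta+\varphi^1\sin^2\theta$. There, the derivative of $K_\theta$ with respect to its value on $B_i$ has the form used in~\eqref{eq:local}, with $\eta=(\varphi^1-\varphi^0)\sin2\theta$. By concavity,
\[
\varphi^\theta(1-\varphi^\theta)\ge2\min(\cos^2\theta,\sin^2\theta)\,\bar\varphi(1-\bar\varphi).
\]
Let $\Delta_i$ be the bound to be proved. By Lemma~\ref{lem:info} and~\eqref{eq:local} applied to indicators, the sweep starting at $\theta$ alters $B_i$ with probability at most
\[
\delta\,\Delta_i\max(\cos\theta,\sin\theta)/\sqrt2+O(\delta^2).
\]
The sum over all sweeps tends to $\Delta_i$ as $\delta\to0$. Give the patterns of each cell a Polish topology, and take the product topology. The couplings have fixed marginals, hence are tight, and the disagreement events are open. Any weak limit is as required.

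\subsection*{Proof of Theorem~\ref{thm:coupling}}

(a) We use~\eqref{eq:glue} with $C^0=C_{-1}$ and $C^1=C_1$ from~\eqref{eq:family}. A constant angle $\theta$ then gives $C_t$ with $t=-\cos2\theta$. We make a single sweep from $t=0$ to $t=t_n$. Cell $B_i$ can only be altered at step $i$, so it suffices to bound the total variation distance of that step. During this step, let the angle on $B_i$ move continuously. All bounds below are uniform in $i$ and in $t\in[0,t_n]$.

\emph{Dilation.} At each frequency, let $\kappa=\mathrm{diag}(\varphi_{-1},\varphi_1)$ and define the projection of $\mathbb C^4$
\begin{equation}\label{eq:P}
P=\begin{pmatrix}\kappa&\sqrt{\kappa(1-\kappa)}\\\sqrt{\kappa(1-\kappa)}&1-\kappa\end{pmatrix}.
\end{equation}
It differs from a constant matrix by a square integrable function, so~\eqref{eq:hove} gives
\begin{equation}\label{eq:comm}
\|[P,\1_i]\|_\HS=o(\sqrt c).
\end{equation}
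Let $V:L^2(W)\to L^2(\R^d;\mathbb C^4)$ be the isometry which multiplies by the vector $(\cos\theta(x),\sin\theta(x),0,0)^\top$. Then $K_\theta=V^*PV$ on $L^2(W)$. Let $e$ be the value of this vector on $B_i$, and $f=(-\sin\theta,\cos\theta,0,0)^\top$ its derivative. With $v=\varphi(1-\varphi)$, we have
\[
\langle e,Pe\rangle=\varphi_t,\qquad\langle f,Pf\rangle=\varphi_{-t},\qquad\langle e,Pf\rangle=v\sin2\theta.
\]

\emph{Choice of a rotation.} We look for a bounded skew-symmetric matrix function $g$ such that $ge=f$ and $Pg(I-P)$ is as small as possible. Write $x\wedge y=xy^\top-yx^\top$. Where $v=0$, take $g=f\wedge e$, which commutes with $P$, and put $\beta=0$. Elsewhere, let $p$ and $q$ be the unit vectors along $Pe$ and $(I-P)e$. Since $f\perp e$,
\[
f=\beta\big(\sqrt{1-\varphi_t}\,p-\sqrt{\varphi_t}\,q\big)+f_1+f_2,\qquad\beta=\frac{v\sin2\theta}{\sqrt{\varphi_t(1-\varphi_t)}},
\]
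where $f_1\perp p$ is in the range of $P$ and $f_2\perp q$ is in its null space. Take
\[
g=\beta\,p\wedge q+\frac{f_1\wedge p}{\sqrt{\varphi_t}}+\frac{f_2\wedge q}{\sqrt{1-\varphi_t}}.
\]
Then $ge=f$ and $Pg(I-P)=\beta pq^\top$. For $|t|\le1/2$ we have $|\beta|\le1$, $|f_1|^2\le\varphi_{-t}\le3\varphi_t$ and $|f_2|^2\le1-\varphi_{-t}\le3(1-\varphi_t)$. So $g$ is uniformly bounded.

\emph{Information.} The operator $G=\1_ig\1_i$ is skew-adjoint, and $GV$ is the derivative of $V$ with respect to the angle on $B_i$. The derivative of $K_\theta$ is therefore
\[
V^*(PG-GP)V=V^*(L+L^*)V,\qquad L=PG(I-P).
\]
Lemma~\ref{lem:info} applies with $A_1=PV$ and $A_2=(I-P)V$. By~\eqref{eq:comm}, $L$ differs from $\1_iPg(I-P)\1_i$ by $o(\sqrt c)$ in Hilbert--Schmidt norm. Since $\varphi_t(1-\varphi_t)=v(1+O(t))$,
\[
\|L\|_\HS\le\Big(c\int\beta^2\Big)^{1/2}+o(\sqrt c)=(1+o(1))\,\sigma\sqrt c.
\]
Use the parameter $s=t\sigma\sqrt c\in[0,\mu_n]$. As $\mathrm dt/\mathrm d\theta\to2$, we obtain $|\frac{\mathrm d}{\mathrm ds}\E_sF|\le(1+o(1))\sd_s(F)$.

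\emph{Total variation.} The restriction of the process to $B_i$ is that of $DPP(C_t)$. Hence $Y=(N(B_i)-\lambda c)/(\sigma\sqrt c)$ has mean $s$, and Lemma~\ref{lem:counts}(a) applies to $Y-s$. By~\eqref{eq:score} and~\eqref{eq:NP}, the probability $y(s)$ of any event satisfies $|y'|\le\mathcal I(y)+\eta_n$, for some positive $\eta_n\to0$.

Let $\Delta$ be the total variation distance of the step, and take an event with $y(\mu_n)-y(0)=\Delta$. Since $\mathcal I$ is symmetric about $1/2$ and unimodal,
\[
\mu_n\ge\int_{y(0)}^{y(\mu_n)}\frac{\mathrm dy}{\mathcal I(y)+\eta_n}\ge\int_{(1-\Delta)/2}^{(1+\Delta)/2}\frac{\mathrm dy}{\mathcal I(y)+\eta_n}.
\]
As $\mu_n$ is bounded, $\Delta$ stays away from one. The last integral is then $(2+o(1))\Phi^{-1}((1+\Delta)/2)$, so $\Delta\le(1+o(1))p_n$.

(b) Count the cells with more than $\lambda c+\mu_n\sigma\sqrt c/2$ points. Let $D_0$ be this number for $\bX'$ minus this number for $\bX$. Under any coupling $D(\bX,\bX')\ge D_0$. By Lemma~\ref{lem:counts}, $\E D_0\sim kp_n$ and $\sd(D_0)\le\sqrt k=o(kp_n)$. Under the coupling of (a), the nonnegative variable $D(\bX,\bX')-D_0$ has mean $o(kp_n)$. Both claims follow.

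\subsection*{Proof of Theorem~\ref{thm:main}(a)}

Let $q_n=\Phi^{-1}(1/2+m_n/k)$ and fix $\gamma\in(0,1)$. The sequence $q_n$ is bounded and of order $m_n/k$. By $\mathcal A_m$, it dominates both $c^{-1/2}$ and $k^{-1/2}$.

\emph{Upper bound.} Take any sequence of kernels in $\mathcal C_n$. By Lemma~\ref{lem:counts}(a), $\P(Z_i\le(1+\gamma)q_n)$ exceeds $1/2+m_n/k$ by at least a positive multiple of $q_n$. By Lemma~\ref{lem:counts}(b), with probability tending to one, more than $k/2+m_n$ cells satisfy this inequality. More than $k/2$ of them survive any contamination. The same holds for $Z_i\ge-(1+\gamma)q_n$. Thus
\[
|\med-\lambda_n|\le(1+\gamma)\sigma q_n/\sqrt c+1/c
\]
for all admissible $\by$, and the last term is negligible.

\emph{Lower bound.} Apply Theorem~\ref{thm:coupling} with $\mu_n=2(1-\gamma)q_n$. For large $n$, $C_{t_n}\in\mathcal C_n$. Moreover $\limsup kp_n/(2m_n)<1$, so $D(\bX,\bX')\le2m_n$ with probability tending to one. On this event, some pattern $\by$ is within distance $m_n$ of both $\bX$ and $\bX'$. Let $2r<t_n\sigma^2$. Then either $T(\by)>\lambda+r$ or $T(\by)<\lambda+t_n\sigma^2-r$. The two error probabilities therefore sum to at least $1-o(1)>2\alpha$. Hence $R_n\ge t_n\sigma^2/2=(1-\gamma)\sigma q_n/\sqrt c$ for large $n$.

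\subsection*{A centring lemma}

When $m_n$ has order $\sqrt k$, the best attack alters the cells with extreme counts. The next lemma replaces the independence of the cells in this regime. Its proof uses the determinant kernel of a quasi-free fermion state \citep{ps}.

\begin{lemma}\label{lem:centre}
In the setting of Lemma~\ref{lem:counts}, let $h$ be odd and Lipschitz. There are real functions $g_1,\dots,g_k$ of $\bX\cap W$ such that $\E[g_i\mid\bX\cap(W\setminus B_i)]=0$ and
\[
\max_i\E\big(g_i-h(Z_i)\big)^2\to0,\qquad\E\Big(\frac1{\sqrt k}\sum_ig_i-S(h)\Big)^2\to0.
\]
\end{lemma}

\begin{proof}
Define $P$ on $L^2(\R^d;\mathbb C^2)$ by~\eqref{eq:P} with the scalar $\kappa=\varphi_n$. Then~\eqref{eq:comm} still holds. Let $\Pi$ be the projection on the first coordinate, and for real $\zeta$ put
\[
H_i=\frac{\1_i[\Pi,P]\1_i}{\sigma\sqrt c},\qquad U_i(\zeta)=e^{\zeta H_i}.
\]
The operator $H_i$ is real and skew-adjoint, with $\|H_i\|_\HS=O(1)$ and operator norm $O(c^{-1/2})$. We have $\|P\1_i\Pi\|_\HS^2=\lambda_nc$ and $H_i=\1_i\Pi H_i+H_i\Pi\1_i$. Hence $PH_iP$ is of trace class, and its trace is zero.

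\emph{Step 1: exactly centred functions.} Consider the group generated by the $U_i(\zeta)$ and the $e^{\ii f\Pi}$, for $f$ real, bounded and supported in $W$. For $U$ in this group, $(U-I)P$ is Hilbert--Schmidt and $P(U-I)P$ is of trace class. So $\omega(U)=\det(I+P(U-I)P)$ is defined.

If $(e_j)$ is an orthonormal basis of the range of $P$, then $\omega(U^*U')$ is the limit of the inner products $\langle\bigwedge_{j\le l}Ue_j,\bigwedge_{j\le l}U'e_j\rangle$. It is thus a positive definite kernel, and there are unit vectors $\Psi(U)$ in a Hilbert space with $\langle\Psi(U),\Psi(U')\rangle=\omega(U^*U')$. By (F2), the map $e^{\ii N(f)}\mapsto\Psi(e^{\ii f\Pi})$ embeds isometrically the $L^2$ space of $\bX\cap W$. Let $g_U$ be the orthogonal projection of $\Psi(U)$ on this space. Then
\[
\E[e^{\ii N(f)}g_U]=\omega(e^{\ii f\Pi}U).
\]
If $f$ vanishes on $B_i$, then $e^{\ii f\Pi}$ commutes with $U=U_i(\zeta)$. Since taking adjoints conjugates $\omega$, this gives $\E[e^{\ii N(f)}g_U]=\E[e^{\ii N(f)}\overline{g_{U^*}}]$. Therefore $\mathrm{Re}(g_{U_i(\zeta)}-g_{U_i(-\zeta)})$ has conditional mean zero given the other cells.

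\emph{Step 2: one cell.} Let $X=\ii x\1_i\Pi/(\sigma\sqrt c)$ with $x\in\R$, and $Y=\zeta H_i$. Expanding the logarithm of the determinant, we get
\begin{align*}
\log\omega(e^Xe^Y)={}&\tr PXP+\tfrac12\tr PX(I-P)XP+\tfrac12\tr PY(I-P)YP\\
&+\tr PX(I-P)YP+O(c^{-1/2}).
\end{align*}
Indeed, in a term of degree three or more, the two outer factors have bounded Hilbert--Schmidt norm and the others have operator norm $O(c^{-1/2})$.

Let $Q=\1_i(I-P)\Pi P/(\sigma\sqrt c)$. Then $\|Q\|_\HS^2=\sigma^{-2}\int\varphi_n(1-\varphi_n)\to1$. By~\eqref{eq:comm}, $(I-P)XP=\ii xQ+o(1)$ and $(I-P)YP=\zeta Q+o(1)$ in Hilbert--Schmidt norm. The term $\tr PXP$ is the centring of $Z_i$, so
\[
\E[e^{\ii xZ_i}g_{U_i(\zeta)}]\to e^{-x^2/2+\ii x\zeta-\zeta^2/2}=\E[e^{\ii xZ}e^{\zeta Z-\zeta^2}].
\]
Trigonometric polynomials are dense for the norm $\|\cdot\|$, and $\E|g_U|^2\le1$. So $e^{\ii x\,\cdot}$ may be replaced by $h$ on both sides. Taking $x=0$, we also get
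\[
\langle\Psi(U_i(\zeta)),\Psi(U_i(\zeta'))\rangle\to e^{-(\zeta-\zeta')^2/2}=\E[e^{\zeta Z-\zeta^2}e^{\zeta'Z-\zeta'^2}].
\]
By stationarity, these limits are uniform in $i$.

\emph{Step 3: two cells.} For $i\ne j$, write $U_i(\zeta)=I+A_i$ and $U_j(\zeta')=I+A_j$, so that $A_iA_j=0$. Let $E_i=A_i(I+PA_i)^{-1}$, and similarly for $j$. Then $E_i=\1_iE_i\1_i$ has operator norm $O(c^{-1/2})$. Factoring the determinant gives
\[
\omega(U_i(\zeta)U_j(\zeta'))=\omega(U_i(\zeta))\,\omega(U_j(\zeta'))\,\det\big(I-E_i(\1_iP\1_j)E_j(\1_jP\1_i)\big).
\]
The last factor is $1+O(\|\1_iP\1_j\|_\HS^2/c)$. By~\eqref{eq:comm}, these errors sum over $i\ne j$ to $o(k)$.

\emph{Step 4: conclusion.} The functions $\sinh(\zeta x)$ span a dense subspace of the odd functions for $\|\cdot\|$. Given $\gamma>0$, choose a finite real combination $\tilde h(x)=\sum_l2w_le^{-\zeta_l^2}\sinh(\zeta_lx)$ with $\|h-\tilde h\|\le\gamma$. Put
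\[
T_i=\sum_lw_l\big(\Psi(U_i(\zeta_l))-\Psi(U_i(-\zeta_l))\big),
\]
and let $g_i$ be the real part of the projection of $T_i$. By Step~1, $g_i$ is conditionally centred. In particular $\E[g_ih(Z_j)]=0$ for $j\ne i$.

By Step~2, $\langle T_i,T_i\rangle\to\|\tilde h\|^2$ and $\E[g_ih(Z_i)]\to\E[\tilde h(Z)h(Z)]$. The number $\omega(U_i(\zeta))$ is real, hence even in $\zeta$. The main terms of Step~3 therefore cancel in $\langle T_i,T_j\rangle$, and $\sum_{i\ne j}|\langle T_i,T_j\rangle|=o(k)$. Projections reduce norms and $\Var S(h)\to\|h\|^2$, so
\[
\E\Big(\frac1{\sqrt k}\sum_ig_i-S(h)\Big)^2\le\|\tilde h\|^2-2\E[\tilde h(Z)h(Z)]+\|h\|^2+o(1)\le\gamma^2+o(1).
\]
The same bound holds for $\E(g_i-h(Z_i))^2$. A diagonal argument in $\gamma$ ends the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}(b)}

\emph{Upper bound.} Take any sequence of kernels in $\mathcal C_n$, a finite $b$, and $\ell=\lambda_n+x\sigma/\sqrt{|W|}$. Since $k=o(c)$, Lemma~\ref{lem:counts} gives
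\[
\frac1{\sqrt k}\sum_i\psi_b(Z_i-x/\sqrt k)\to\mathcal N\big(-x\,\E[Z\psi_b(Z)],\,\|\psi_b\|^2\big)
\]
in distribution. A contamination changes this sum by at most $2bm_n/\sqrt k\to2ab$. If the contaminated sum is negative, then $\widehat\lambda_n^{\,b}<\ell$. The other side is symmetric. The radius of $\widehat\lambda_n^{\,b}$, in units of $\sigma/\sqrt{|W|}$, is thus asymptotically at most
\[
\frac{z\|\psi_b\|+2ab}{\E[Z\psi_b(Z)]}=\frac{z\|\psi_b\|+2ab}{\|\psi_b\|^2+b\,\E(|Z|-b)_+}.
\]
For $a>0$ and $b=b(a)$, this equals $z/\|\psi_b\|$ by~\eqref{eq:b}. For $a=0$, it tends to $z$ as $b\to\infty$.

\emph{Lower bound.} Write $\psi=\psi_{b(a)}$, and fix $s_0=2(1-\gamma)z/\|\psi\|$ with $0<\gamma<1$. Let $\P_s$ be the law of $DPP(C_t)$ for $t=s/(\sigma\sqrt{|W|})$ and $0\le s\le s_0$. These kernels belong to $\mathcal C_n$ for large $n$. Lemmas~\ref{lem:counts} and~\ref{lem:centre} apply along any sequence of values of $s$, so the errors below are uniform in $s$.

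Use~\eqref{eq:local} with $B=W$, and then~\eqref{eq:score} with $Y=N(W)/(\sigma\sqrt{|W|})$. With $h(x)=x-\psi(x)$, we get, uniformly over $0\le F\le1$,
\begin{equation}\label{eq:split}
\tfrac{\mathrm d}{\mathrm ds}\E_sF=\Cov_s(F,S(\psi))+\Cov_s(F,S(h))+o(1).
\end{equation}

Suppose that, for infinitely many $n$, some estimator $T$ satisfies the definition of the radius with a value $r<s_0\sigma/(2\sqrt{|W|})$. Let $A_0$ be the set of patterns all of whose contaminations satisfy $T\le\lambda+r$. Let $A_1$ be the set of those all of whose contaminations satisfy $T\ge\lambda+s_0\sigma/\sqrt{|W|}-r$. Then $\P_0(A_0)\ge1-\alpha$ and $\P_{s_0}(A_1)\ge1-\alpha$. The two sets are at distance more than $2m_n$, since they share no contamination. Choose a compact $A\subset A_0$, for the product topology used above, with $\P_0(A)\ge1-\alpha-o(1)$.

Assume first that $a>0$. Let $\rho(\bx)=\min_{\by\in A}D(\bx,\by)$, a Borel function. Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Put
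\[
\nu=\tfrac12\sqrt k\,\E|h(Z)|,\qquad F_s=\chi\Big(\frac{\rho-\nu s}{\gamma a\sqrt k}\Big),\qquad y(s)=\E_sF_s.
\]
Write $\partial_sF_s=\nu w_s$. Then $0\le w_s=O(k^{-1/2})$.

Let $\rho_i$ be the minimum of $\rho$ over all changes of the pattern in $B_i$, so that $\rho_i\le\rho\le\rho_i+1$. Define $F_{s,i}$ like $F_s$, with $\rho_i+1/2$ in place of $\rho$. It does not depend on the pattern in $B_i$, and $|F_s-F_{s,i}|\le w_s/2+O(1/k)$. By Lemma~\ref{lem:centre},
\begin{align*}
|\Cov_s(F_s,S(h))|&=\Big|\frac1{\sqrt k}\sum_i\E_s[(F_s-F_{s,i})g_i]\Big|+o(1)\\
&\le\E_s\Big[\frac{w_s}{2\sqrt k}\sum_i|h(Z_i)|\Big]+o(1)=\nu\,\E_sw_s+o(1).
\end{align*}
The last equality holds because $k^{-1}\sum_i|h(Z_i)|\to\E|h(Z)|$ in $L^2$, by Lemma~\ref{lem:counts}. In $y'(s)$, the term $\E_s\partial_sF_s=\nu\E_sw_s$ thus compensates the second covariance in~\eqref{eq:split}. Bounding the first one by~\eqref{eq:NP} and Lemma~\ref{lem:counts}(c), we obtain
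\begin{equation}\label{eq:ode}
y'(s)\ge-\|\psi\|\,\mathcal I(y(s))-o(1),\qquad y(0)\ge1-\alpha-o(1).
\end{equation}
By~\eqref{eq:b}, $\nu s_0+\gamma a\sqrt k=(2-\gamma)a\sqrt k<2m_n$ for large $n$. So $F_{s_0}$ vanishes on $A_1$, and $y(s_0)\le\alpha$.

If $a=0$, then $h=0$ and we take $F_s=\1_A$. Again~\eqref{eq:ode} holds and $y(s_0)\le\alpha$.

In both cases, \eqref{eq:ode} shows that $\Phi^{-1}(y)$ has derivative at least $-\|\psi\|-o(1)$ whenever $y\in[\alpha/2,1-\alpha/2]$. Hence
\[
\liminf y(s_0)\ge\Phi(z-\|\psi\|s_0)=\Phi(-z+2\gamma z)>\alpha,
\]
a contradiction. Thus $R_n\ge(1-\gamma)\sigma z/(\|\psi\|\sqrt{|W|})$ for large $n$.

\subsection*{Proof of Proposition~\ref{prop:proj}}

Let $l=c^{1/d}$. For a spectral density $\varphi'$, we have $\Var N(f)=\int|\F f|^2\Sigma'$, where $\Sigma'(\xi)=\int\varphi'(\zeta)(1-\varphi'(\zeta+\xi))\dd\zeta$. For the indicator $\varphi$ of a convex body, this function has exact order $\min(|\xi|,1)$. Over $\mathcal C_n$, it changes by at most $3/l$.

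The tapered counts therefore have variance $O(l^{d-1})$, uniformly over $\mathcal C_n$. Take $\kappa$ large. By the Chebyshev and Markov inequalities, with probability at least $1-\alpha$, more than $k/2+m_n$ of the tapered cell estimates are within $\kappa\,l^{-(d+1)/2}$ of the intensity. So is the tapered median, whatever the contamination.

For the plain counts under $C$, the same formula gives the known logarithmic excess \citep[see][]{gk}. Up to a constant factor, $\Var N(B_i)$ is at least
\[
l^{d-1}\int_0^1\frac{\sin^2(\pi lx)}x\dd x,
\]
which has order $l^{d-1}\log l$. By (F1) and (F3), the empirical distribution of the standardized counts converges in probability to $\mathcal N(0,1)$. Adding many points to the $m_n$ emptiest cells moves their median to $\Phi^{-1}(1/2+\varepsilon)+o_\P(1)$. This proves the claim on $\med$.

Finally, let $\eta=u_n/(2\lambda)$, $\varphi^0=(1-\eta)\varphi$ and $\varphi^1=(1-\eta-\gamma\sqrt{\eta/c})\varphi$. Since $\eta c$ is bounded below, both kernels belong to $\mathcal C_n$ for small $\gamma>0$. Proposition~\ref{prop:coupling} couples the two processes so that each cell differs with probability $O(\gamma)$. For $\gamma$ small enough, Markov's inequality gives $\P(D(\bX^0,\bX^1)\le2m_n)>2\alpha$. The argument of Theorem~\ref{thm:main}(a) then yields $R_n\ge\lambda\gamma\sqrt{\eta/c}/2$, which has order $l^{-(d+1)/2}$.

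\end{document}
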